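# The hitting probability metric on directed graphs and Markov chains is at most four-dimensional

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd, Fraiman, Marzuola, Mucha, Osting and Weare attached a hitting probability pseudo-metric $d^{1/2}$ to every finite irreducible Markov chain. We prove that its Assouad–Nagata dimension is at most four, with one constant for all such chains and all scales, and that four cannot be lowered. No reversibility, degree bound or volume condition is assumed.

The proof rests on two structural results. Large distances are governed by commute time, which we show has dimension at most three on every finite strongly connected weighted digraph. Small distances are governed by cycles: a set of states of sufficiently small diameter $\delta$ lies on a simple directed cycle, and its metric is a circular split metric up to a factor $1+O(\delta)$. As a consequence, four dendrograms and the invariant distribution determine all hitting probabilities up to a universal factor.

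## 1. Introduction

### 1.1. Motivation

The hitting probability metric [1] was introduced so that clustering, visualization and convergence theory could be carried over to directed data. Its authors compared it with Euclidean distance on geometric graphs and asked whether it recovers the underlying space. They also described the states at distance exactly zero, and identified the $O(n^2)$ cost of storing the metric as an obstacle.

These matters all depend on how complicated the metric can be. A strongly connected digraph may be an expander, or a lattice of any dimension with an arbitrary drift. We show that its hitting probability metric nevertheless has dimension at most four.

### 1.2. Contributions

Let $P$ be an irreducible transition matrix on $[n]$ with invariant distribution $\phi$. For $x\ne y$, let $Q_{xy}$ be the probability that the chain started at $x$ reaches $y$ before returning to $x$. Then
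$$R(x,y)=\frac1{\phi_xQ_{xy}}$$
is the mean commute time [2, Chapter 2]. For $\beta\in[1/2,1]$, the pseudo-metrics of [1] are
$$d^\beta(x,y)=\log R(x,y)+(1-\beta)\log(\phi_x\phi_y).\tag{1.1}$$
Both $R$ and $d^\beta$ are set to zero on the diagonal. We abbreviate $d=d^{1/2}$, so that $d(x,y)=-\frac12\log(Q_{xy}Q_{yx})$.

**Definition 1.1.** An *$r$-path* is a sequence of points with consecutive distances at most $r$. A pseudo-metric space has *dimension at most $k$ with constant $C$* if, for every $r>0$, it can be colored with $k+1$ colors so that every monochromatic $r$-path has diameter at most $Cr$.

This is the Assouad–Nagata dimension [3, Proposition 2.5], which equals $k$ for $\mathbb R^k$. For finite spaces, the content of a bound lies in the uniformity of $C$.

**Theorem 1.2.** There is a universal $C$ such that $([n],d^\beta)$ has dimension at most $4$ with constant $C$, for every finite irreducible chain and every $\beta\in[1/2,1]$. For $\beta=1/2$, no universal constant works with $3$ in place of $4$.

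At large scales, this comes from a theorem on directed commute times.

**Theorem 1.3.** There is a universal $C$ such that $([n],R)$ has dimension at most $3$ with constant $C$, for every finite irreducible chain. No universal constant works with $2$ in place of $3$.

At small scales, we make the structure theory of [1] stable. A *circular split metric* on a cyclically ordered set is a pseudo-metric
$$\rho(x,y)=\sum_{\text{arcs }I}\gamma_I\,|1_I(x)-1_I(y)|,\qquad \gamma_I\ge0 .$$

**Theorem 1.4.** There are universal $\delta_*>0$ and $C$ with the following property. Let $S$ be a set of at least two states of a finite irreducible chain, with $d$-diameter $\delta\le\delta_*$. Then $S$ has a cyclic order such that

1. a simple directed cycle of the transition graph visits $S$ in this order;
2. $(1-C\delta)\rho\le d\le(1+C\delta)\rho$ on $S$, for a circular split metric $\rho$.

Conversely, every circular split metric on a finite set is the limit as $t\to0$ of $d_t/t$, where $d_t$ is the metric $d$ of an irreducible doubly stochastic chain on that set.

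The dimension bounds have two direct consequences. For a dendrogram of a metric space and $x\ne y$, let $U(x,y)$ be the diameter of the smallest cluster containing both points.

**Corollary 1.5.** Every finite irreducible chain has four dendrograms of $([n],R)$ with $R\le\min_{i\le4}U_i\le CR$, where $C$ is universal. Hence $O(n)$ real numbers determine every $Q_{xy}$ within a factor $C$, and every $d^\beta(x,y)$ within an additive $\log C$.

Call two lattice points *neighbors* if they differ by at most one in each coordinate.

**Corollary 1.6.** Map a box in $\mathbb Z^k$, $k\ge5$, into the states of a finite irreducible chain. If all neighbors are sent to $d^\beta$-distance at most $r$, then two points on opposite faces are sent to distance at most $Cr$, where $C$ is universal. For $R$, the same holds when $k\ge4$.

### 1.3. Relationship to earlier work

Doyle and Steiner [4] proved that $\sqrt R$ embeds in Euclidean space without reversibility. This leads to $(1+\epsilon)$-approximate sketches with $O(\epsilon^{-2}n\log n)$ entries [5], but to no bound on dimension. Sugiyama and Sato [6] relate $d^\beta$ to directed effective resistance.

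For undirected graphs, von Luxburg, Radl and Hein [7] showed that commute time loses the geometry of certain random neighborhood graphs. Corollary 1.6 is an obstruction for every choice of edges, weights and directions. Alev, Anari, Lau and Oveis Gharan [8] partition undirected graphs into pieces of small resistance diameter while cutting few edges. Their guarantee is an average one, whereas Definition 1.1 constrains every point. Dimension estimates are also known for symmetric resistance forms under doubling assumptions [9], and for shortest-path metrics of planar and minor-free graphs [10].

The main difficulty for directed graphs is that $1/R$ is a minimax value rather than a minimum of Dirichlet energies [4, 11]. Averaging a chain with its reversal does not help: on a directed cycle it raises the largest commute time from $n$ to order $n^2$. We use a measure on killed trajectories in place of the Dirichlet energy.

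Several tools are borrowed. Lemma 2.6 is the averaged radial projection of Federer and Fleming [12], applied to energies as in [13]. The strategy of choosing efficient balls and then lowering the dimension of a nerve goes back to Gromov and Guth; see [14]. Lemma 2.10 adapts the standard union and Hurewicz arguments [3, 15], and Section 3 uses the usual nesting of covers [3]. Circular split metrics are due to Bandelt and Dress [16].

### Outline

Section 2 proves the upper bounds and Theorem 1.4. Section 3 proves Corollary 1.5. Section 4 proves Corollary 1.6 and both lower bounds. Section 5 lists open questions.

## 2. Proofs and structural properties

Constants $C$ and $O(\cdot)$ are universal unless we say otherwise, and may change from line to line. We use a version of Definition 1.1 with spare colors.

**Definition 2.1.** A space has *defect $q$ at scale $r$* if it has five subsets $A_1,\dots,A_5$ such that each point lies in all but at most $q$ of them, and each $r$-path inside one $A_i$ has diameter at most $Cr$.

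Any $q+1$ of these sets cover the space. So defect $q\le4$ at all scales implies dimension at most $q$.

### 2.1. Killed trajectories

Run the chain in continuous time, jumping from $x$ to $y$ at rate $\phi_xP_{xy}$, and let $\mathcal L$ be its generator. Inflow equals outflow at each state. Hence $\sum_x\mathcal Lf(x)=0$ for all $f$, and $\mathcal L^T$ generates the reversed chain.

Let $T_y$ be the entrance time of $y$, with time zero allowed. Then $R(x,y)$ is the mean time spent at $x$ before $T_y$, starting from $x$. We may multiply all rates by a constant, which divides $R$ by that constant.

Fix a root $o$. Let $G(x,y)$ be the mean time spent at $y$ before $T_o$, starting from $x$, and put
$$u(y)=G(y,y)=R(o,y),\qquad a(x,y)=u(y)-G(x,y)=u(y)\,\mathbf P_x[T_o<T_y].$$
Then $\mathcal La(\cdot,y)=1_y-1_o$. For $y\ne z$,
$$a(x,z)+a(z,y)-a(x,y)=R(y,z)\,\mathbf P_x[T_y<T_z],\tag{2.1}$$
because both sides vanish at $x=z$ and are sent by $\mathcal L$ to $1_z-1_y$. Thus $a$ satisfies the triangle inequality, and $R(x,y)=a(x,y)+a(y,x)$.

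The reversed chain has Green function $G^T$. It therefore has the same $u$ and $R$, and its version of $a$ is
$$a^*(x,y)=a(y,x)+u(y)-u(x).\tag{2.2}$$

Now kill the chain at rate $\mu_x$ at each state $x$, where $\mu\ge0$ is nonzero. Let $\zeta$ be the lifetime. The matrix $g=(\operatorname{diag}\mu-\mathcal L)^{-1}$ gives the mean occupation times. Define a finite measure on killed trajectories by
$$\nu=\sum_z\mu_z\mathbf P_z .$$
Since $\mu^Tg=\mathbf 1^T$, the time spent at any one state has $\nu$-integral $1$. Writing down the mass of a sequence of states shows that reversing trajectories turns $\nu$ into the corresponding measure for the reversed chain.

**Lemma 2.2.** For all $x,y$, we have $\nu[\text{visit }x]=1/g(x,x)$ and
$$g(y,y)-R(x,y)\le g(x,y)\le\min\{g(x,x),g(y,y)\},\qquad g(x,y)R(x,y)\le g(x,x)g(y,y).$$

*Proof.* We have $g(x,y)=\mathbf P_x[T_y<\zeta]\,g(y,y)$. This gives the formula for $\nu$ and, together with reversal, the upper bound by the minimum. For the lower bound, start at $y$ and split the time spent at $y$ at $T_x$.

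Finally, excursions from $x$ that reach $y$ alive begin at rate at most $1/R(x,y)$ per unit time at $x$. Hence $\mathbf P_x[T_y<\zeta]\le g(x,x)/R(x,y)$. ∎

**Lemma 2.3.**

(a) Suppose $0\le f\le b$, and either $\sum_x(\mathcal Lf)^+\le1$ or $\sum_x(\mathcal L^Tf)^+\le1$. Then the oscillation of $f$ along the trajectory satisfies $\nu[(\operatorname{osc}f)^2]\le36b$.

(b) Let $f$ be $g(\cdot,c)$ or $g(c,\cdot)$. Suppose $f\le s$ on $Z$ and $f\ge s+\eta$ on $Y$, where $s\ge0$ and $\eta>0$. List the visits to $Y\cup Z$ in order, and let $N$ be the number of maximal runs of visits to $Y$. Then $\nu[N]\le1/\eta$.

*Proof.* Both quantities are invariant under reversal, so we treat the first alternative in each part.

(a) The positive and negative parts of $\mathcal Lf$ each have sum at most $1$. So $\Lambda=\int_0^\zeta|\mathcal Lf(X_t)|\,dt$ satisfies $\nu[\Lambda]\le2$. The martingale $f(X_t)-f(X_0)-\int_0^t\mathcal Lf(X_s)\,ds$, stopped at $\zeta$, has quadratic variation with $\nu$-integral
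$$\sum_x\big(\mathcal L(f^2)-2f\mathcal Lf\big)(x)=-2\sum_xf(x)\mathcal Lf(x)\le2b .$$
By Doob's inequality, its maximal absolute value $M$ satisfies $\nu[M^2]\le8b$. Since $\operatorname{osc}f\le\min\{b,2M+\Lambda\}$,
$$(\operatorname{osc}f)^2\le2M\operatorname{osc}f+b\Lambda,\qquad\text{so}\qquad(\operatorname{osc}f)^2\le4M^2+2b\Lambda .$$
Integrating gives (a).

(b) Between the start of a run and the next visit to $Z$ or death, the mean time spent at $c$ is at least $\eta$. These time intervals are disjoint, and the total time at $c$ has $\nu$-integral $1$. ∎

### 2.2. Green balls in a band

A *band of width $w>0$* is a nonempty set $W$ on which $u$ varies by at most $w$. On a band, we can make the diagonal of $g$ roughly constant. Put $\alpha=1/576$.

**Lemma 2.4.** Let $W$ be a band of width $w$.

(a) For every $\mu$, every $x\in W$ and every $r\ge2w$,
$$\nu[\text{visit }x\text{ and some }z\in W\text{ with }R(x,z)\ge r]\le288/r .$$

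(b) For every $K\ge4w$, there is a $\mu$ with $\alpha K\le g(x,x)\le K$ for all $x\in W$.

*Proof.* (a) By (2.2), $R(x,z)\le a(z,x)+a^*(z,x)+w$. So on the event in question, one of the functions
$$f=\min\{a(\cdot,x),r/4\},\qquad f^*=\min\{a^*(\cdot,x),r/4\}$$
oscillates by $r/4$. We have $\mathcal Lf\le1_x$ and $\mathcal L^Tf^*\le1_x$. By Lemma 2.3(a), each alternative has mass at most $144/r$.

(b) Maximize $\det(\operatorname{diag}\mu-\mathcal L)\,e^{-K\sum_x\mu_x}$ over $\mu\ge0$ supported in $W$. The determinant is a polynomial that vanishes at $0$ and is positive at every other such $\mu$. So the maximum is attained at some $\mu\ne0$. The derivative of the log-determinant in $\mu_x$ is $g(x,x)$. Hence $g(x,x)\le K$ on $W$, with equality on the support of $\mu$.

If $x\in W$ is within distance $K/2$ of some $y$ in the support, then $g(x,x)\ge g(x,y)\ge K/2$ by Lemma 2.2. Otherwise every trajectory starts at distance more than $K/2$ from $x$, and (a) gives $1/g(x,x)\le576/K$. ∎

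Suppose now that $\alpha\le g(x,x)\le1$ on $W$. For $Y\subset W$, put
$$m(x,y)=\max\{g(x,y),g(y,x)\},\qquad B_t(Y)=\{x\in W: m(x,y)\ge t\text{ for some }y\in Y\}.$$
Write $B_t^k$ for the $k$-fold iterate. The next lemma takes the place of a doubling assumption.

**Lemma 2.5.** For $c\in W$ and $0<\eta<t\le\alpha$, the set $B_t^2(c)$ is covered by at most $40\eta^{-3}$ sets $B_{t-\eta}(z)$ with $z\in W$.

*Proof.* Let $Z\subset B^2_t(c)$ be maximal subject to $m(z,z')<t-\eta$ for distinct $z,z'$. It suffices to bound $|Z|$.

We first show that, for every $y$,
$$\#\{z\in Z:g(y,z)>t-\eta/2\}\le2/\eta,\qquad\#\{z\in Z:g(z,y)>t-\eta/2\}\le2/\eta.\tag{2.3}$$
Suppose the first set has $k\ge1$ elements. The mean time spent in it is largest when the chain starts inside it. So $k(t-\eta/2)\le1+k(t-\eta)$, which is the first bound. The second follows by reversal.

For each $z\in Z$, choose $y_z\in W$ with $m(z,y_z)\ge t$ and $m(y_z,c)\ge t$. After keeping a quarter of $Z$, and reversing the chain if necessary, we have $g(z,y_z)\ge t$ and $f(y_z)\ge t$. Here $f$ is a fixed one of $g(\cdot,c)$ and $g(c,\cdot)$.

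Discard the at most $2/\eta$ points with $f(z)>t-\eta/2$. Call what remains $Z_0$, and put $Y=\{y_z:z\in Z_0\}$. By Lemma 2.3(b), the number $N$ of runs for the pair $Y,Z_0$ satisfies $\nu[N]\le2/\eta$.

For $z\in Z_0$, let $Z_z=\{z'\in Z_0:g(z',y_z)>t-\eta/2\}$. This set contains $z$ and has at most $2/\eta$ elements. Stopping at $y_z$ or in $Z_0\setminus Z_z$ gives
$$t\le g(z,y_z)\le\mathbf P_z[\text{reach }y_z\text{ alive before }Z_0\setminus Z_z]+t-\eta/2 .$$
Let $\Omega_z$ be the event that the trajectory visits $z$ and, after the first such visit, reaches $Y$ before $Z_0\setminus Z_z$. Since $\nu[\text{visit }z]\ge1$, we get $\nu[\Omega_z]\ge\eta/2$.

On $\Omega_z$, assign $z$ to the run that begins at this visit to $Y$. Among the points assigned to one run, let $z_1$ be the one visited first. The others are visited after $z_1$ and before the run, so they lie in $Z_{z_1}$. Therefore $\sum_z1_{\Omega_z}\le2N/\eta$.

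Integrating gives $|Z_0|\le8\eta^{-3}$. Hence $|Z|\le4(8\eta^{-3}+2\eta^{-1})\le40\eta^{-3}$. ∎

### 2.3. Bands are two-dimensional

We will build a slowly varying partition of unity on a band, with at most three nonzero terms at each point. Vectors carry the $\ell_1$ norm $|\cdot|$.

Given a family of nonempty sets $E\subset W$, called *cells*, with weights $\lambda(E)\ge0$, define
$$\mathcal E(H;Z)=\sum_{E\cap Z\ne\emptyset}\lambda(E)\,\big(\operatorname{diam}H(E)\big)^{5/2}.$$
The exponent is below $3$, which allows the following projection. It is above $2$, which will give a gain over Lemma 2.3(a).

**Lemma 2.6.** Let $H$ map $W$ to nonnegative vectors with at most $k\in\{4,5,6\}$ nonzero entries. For each set $\sigma$ of $k$ coordinates, let $W_\sigma=\{x:\operatorname{supp}H(x)=\sigma\}$. There is a map $H'$ to nonnegative vectors with at most $k-1$ nonzero entries such that
$$|H'(x)|=|H(x)|,\qquad\operatorname{supp}H'(x)\subset\operatorname{supp}H(x),\qquad\mathcal E(H';Z)\le C\,\mathcal E(H;Z^+)$$
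for all $x$ and $Z$. Here $Z^+$ is the union of $Z$ and all sets $W_\sigma$ that meet it.

*Proof.* For each $\sigma$ we choose a probability vector $q$ on $\sigma$, with entries at least $1/12$, that is not proportional to any nonzero value of $H$. For a value $v$ with support $\sigma$, put
$$s(v)=\min_{i\in\sigma}\frac{v_i}{q_i},\qquad\pi(v)=v-sq+s\,\frac{v-sq}{|v-sq|}.$$
Let $\pi$ fix all other values, and set $H'=\pi\circ H$. The claims about norms and supports are immediate, and $|\pi(v)-v|\le2s(v)$.

Suppose a cell $E$ is not contained in a single $W_\sigma$. For $x\in E\cap W_\sigma$, some coordinate in $\sigma$ vanishes elsewhere on $E$, so $s(H(x))\le12\operatorname{diam}H(E)$. Hence $\operatorname{diam}H'(E)\le49\operatorname{diam}H(E)$.

Now let $v,v'$ both have support $\sigma$, and write $\hat v=v/|v|$. The function $s$ is $12$-Lipschitz, and $s(v)\le|v|$. Also $|v-sq|=|v|-s\ge\frac12|v|\,|\hat v-q|$. It follows that
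$$|\pi(v)-\pi(v')|\le C\,|v-v'|\,/\,|\hat v-q| .$$
Apply this with one fixed $v\in H(E)$ for each cell $E\subset W_\sigma$. The vector $q$ ranges over a simplex of dimension $k-1\ge3$, so the average of $|\hat v-q|^{-5/2}$ over $q$ is bounded. Some $q$ therefore increases the total contribution of the cells inside $W_\sigma$ by at most a constant factor. If one of these cells meets $Z$, all of them lie in $Z^+$. ∎

**Proposition 2.7.** For the metric $R$, every band of width $w$ has defect $2$ at scale $w$.

*Proof.* Rescale so that $w=\varepsilon$, a small universal constant chosen below. No constant $C$ in Steps 1–5 depends on $\varepsilon$. Lemma 2.4(b) with $K=1$ provides $g$, $m$ and $B_t$.

**Step 1: cells.** Apply Lemma 2.4(b) again with $K'=2\varepsilon/\alpha$, obtaining $g'$ and $\nu'$. If $x,y\in W$ and $R(x,y)\le\varepsilon$, then Lemma 2.2 gives
$$\nu'[\text{visit }x\text{ and }y]\ge\frac{g'(x,y)}{g'(x,x)g'(y,y)}\ge\frac1{2K'} .$$
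The cells are the nonempty subsets of $W$ of diameter at most $2304K'$, with weights
$$\lambda(E)=4K'\,\nu'[\text{the set of visited states of }W\text{ is }E].$$
By Lemma 2.4(a) with $r=1152K'$, the trajectories through $x$ that do not give a cell have mass at most $1/(4K')$. Hence
$$\sum_{E\ni x,y}\lambda(E)\ge1\quad\text{whenever }R(x,y)\le\varepsilon.\tag{2.4}$$

For $c\in W$, the function $g(\cdot,c)$ takes values in $[0,1]$. It satisfies $\mathcal Lg(\cdot,c)=\mu\,g(\cdot,c)-1_c$, whose positive part has sum at most $1$. The same holds for $g(c,\cdot)$ and $\mathcal L^T$. Lemma 2.3(a), applied to $\nu'$, gives
$$\sum_E\lambda(E)\,\big(\operatorname{osc}_Em(\cdot,c)\big)^2\le C\varepsilon.\tag{2.5}$$
Take $\varepsilon$ so small that all cells have diameter at most $\alpha/2$.

**Step 2: bumps.** Put $t_i=\frac\alpha4\big(1+\frac1{i+1}\big)$ and $D_\ell=B_{t_{2\ell+1}}$. The *bump* $(c,\ell)$, with center $c\in W$ and level $\ell\ge0$, is the function
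$$f_{c,\ell}=\min\Big\{1,\frac{(m(\cdot,c)-t_{2\ell+1})^+}{t_{2\ell}-t_{2\ell+1}}\Big\}.$$
It equals $1$ on its *core* $B_{t_{2\ell}}(c)$ and vanishes outside $D_\ell(c)$.

By Lemma 2.2, $D_\ell(c)$ has diameter at most $8/\alpha$. The same lemma shows that every core centered at $c$ contains the ball in $W$ of radius $\alpha/2$ about $c$. In particular, it contains every cell through $c$. By (2.5),
$$\sum_E\lambda(E)(\operatorname{osc}_Ef_{c,\ell})^2\le C\varepsilon(\ell+2)^4.\tag{2.6}$$

Apply Lemma 2.5 nine times with $\eta=(t_{2\ell+1}-t_{2\ell+2})/9$, using $B_t(B_{t'}(z))\subset B_{t'}^2(z)$ for $t'\le t$. This gives a universal integer $\kappa\ge1$ such that
$$D_\ell^{10}(c)\text{ is covered by at most }N_\ell=(\ell+2)^\kappa\text{ cores of level }\ell+1.\tag{2.7}$$

Define
$$\omega_\ell=((\ell+1)!)^{32\kappa},\qquad V_\ell=2N_\ell\,\omega_{\ell+1}/\omega_\ell=2(\ell+2)^{33\kappa}.$$
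Call $x$ *heavy* for $(c,\ell)$ if
$$\sum_{E\ni x}\lambda(E)(\operatorname{osc}_Ef_{c,\ell})^2>\sqrt{\varepsilon/\omega_\ell}.$$
Take a maximal set of heavy points at mutual distances greater than $\alpha/2$. No cell contains two of them. By (2.6), all heavy points of the bump are therefore covered by at most
$$p_\ell=C(\ell+2)^4\sqrt{\varepsilon\omega_\ell}$$
cores of level $0$. For small $\varepsilon$, we have $(1+V_\ell)p_\ell\le\omega_\ell$ for all $\ell$. In particular $p_0<1$, so bumps of level $0$ have no heavy points.

**Step 3: a cheapest cover.** Call a finite family of bumps *admissible* if

- its cores cover $W$;
- every heavy point of a member lies in the core of a member of strictly lower level.

The family of all level-$0$ bumps is admissible. Give each level-$\ell$ bump the cost $\omega_\ell$, and let $\mathcal F$ be an admissible family of least total cost. We claim that
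$$M_\ell:=\max_{x\in W}\#\{(c,\ell)\in\mathcal F:c\in D_\ell^9(x)\}\le V_\ell.\tag{2.8}$$

This is trivial for large $\ell$, and we use downward induction. Remove the $M_\ell$ members counted at a maximizing $x$. By (2.7), we can cover their cores by adding at most $N_\ell$ bumps $(z_i,\ell+1)$.

Admissibility can now fail only for members of level $\ell+1$: the new ones, and old ones with a heavy point in a removed core. An old member of this kind has its center in some $D_{\ell+1}^3(z_i)$, so there are at most $N_\ell M_{\ell+1}$ of them. Restore admissibility by covering the heavy points of all these members with level-$0$ cores. Minimality gives
$$M_\ell\,\omega_\ell\le N_\ell\,\omega_{\ell+1}+N_\ell(1+M_{\ell+1})p_{\ell+1}\le2N_\ell\,\omega_{\ell+1},$$
which is (2.8).

**Step 4: good cells.** Let $\ell(E)$ be the lowest level of a member of $\mathcal F$ whose core meets $E$. Call $E$ *good* if
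$$\operatorname{osc}_Ef_{c,\ell}\le\omega_\ell^{-1/8}\quad\text{for all }(c,\ell)\in\mathcal F\text{ with }\ell\le\ell(E).$$

Suppose a cell through $x$ fails this test for $(c,\ell)$. Then $x$ lies in no core of $\mathcal F$ of level below $\ell$, so $x$ is not heavy for $(c,\ell)$. Also $c\in D_\ell^2(x)$. By (2.8), the cells through $x$ that are not good have total weight at most
$$\sum_\ell V_\ell\sqrt\varepsilon\,\omega_\ell^{-1/4}\le\tfrac12\tag{2.9}$$
when $\varepsilon$ is small.

Let $\mathcal E_j$ be the energy $\mathcal E$ restricted to good cells with $\ell(E)\ge j$, and put $[F]_j=\max_c\mathcal E_j(F;D_j(c))$. By (2.6), every member of level $j$ satisfies
$$\mathcal E_j(f_{c,j};W)\le e_j:=C\varepsilon(j+2)^4\,((j+1)!)^{-2\kappa}.\tag{2.10}$$

**Step 5: merging.** Call $F:W\to[0,\infty)^{\mathcal F}$ *sparse* if $|F|\le1$, each $F(x)$ has at most three nonzero entries, and coordinate $(c,\ell)$ vanishes outside $D_\ell(c)$. Say that $F$ has *level $j$* if it uses only coordinates of level $j$. In that case
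$$\mathcal E_j(F;D_j^7(c))\le V_j[F]_j,\tag{2.11}$$
because every contributing cell meets $D_j(c')$ for a member $(c',j)$ with $c'\in D_j^9(c)$.

Let $F$ be sparse of level $j$, and let $F'$ be sparse and use other coordinates. Put
$$H=F+(1-|F|)F'.$$
Apply Lemma 2.6 for $\mathcal E_j$ with $k=6,5,4$ in turn. The result is a sparse map $F*F'$ with
$$1-|F*F'|=(1-|F|)(1-|F'|).$$
Each support $\sigma$ that is projected contains a coordinate of $F$. Hence $Z^+\subset D_j^2(Z)$ each time, and
$$[F*F']_j\le C\max_c\mathcal E_j(H;D_j^7(c)).\tag{2.12}$$
We also have
$$\operatorname{diam}H(E)\le\begin{cases}2\operatorname{diam}F(E)+\operatorname{diam}F'(E)&\text{always},\\ 3\operatorname{diam}F(E)&\text{if }|F|=1\text{ somewhere on }E.\end{cases}\tag{2.13}$$

We first merge within one level $j$. By (2.8), a greedy coloring splits its members into at most $V_j$ classes, each consisting of bumps with disjoint supports. The bumps of one class form a sparse map $F$, with $[F]_j\le CV_je_j$ by (2.8) and (2.10).

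Merge these maps in pairs for $\lceil\log_2V_j\rceil$ rounds. By (2.11)–(2.13), each round multiplies the bound by at most $CV_j$. We obtain a sparse map $F_j$ of level $j$ such that $|F_j|=1$ on the level-$j$ cores of $\mathcal F$, and
$$[F_j]_j\le(CV_j)^{2+\log_2V_j}e_j .$$

Next we merge the levels from the top down. Put $\Psi_j=0$ above the highest level of $\mathcal F$, and $\Psi_j=F_j*\Psi_{j+1}$ otherwise. A cell counted by $\mathcal E_j$ but not by $\mathcal E_{j+1}$ meets a level-$j$ core, so the second case of (2.13) applies to it. Using (2.7) and (2.11), we get
$$[\Psi_j]_j\le CV_j[F_j]_j+CN_j[\Psi_{j+1}]_{j+1}.$$
Since $N_0\cdots N_{j-1}=((j+1)!)^\kappa$,
$$[\Psi_0]_0\le\varepsilon\sum_{j\ge0}\frac{C^{j+1}(j+2)^4(CV_j)^{3+\log_2V_j}}{((j+1)!)^{\kappa}}\le C\varepsilon .$$
The series converges because $V_j$ grows only polynomially.

**Step 6: the five sets.** The cores cover $W$, so $\Psi_0$ takes values in probability vectors. If $R(x,y)\le\varepsilon$, then (2.4) and (2.9) give
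$$\tfrac12|\Psi_0(x)-\Psi_0(y)|^{5/2}\le[\Psi_0]_0\le C\varepsilon.$$
Fix $\varepsilon$ so small that this forces $|\Psi_0(x)-\Psi_0(y)|\le1/50$.

For $1\le i\le5$, let $A_i$ consist of the points where no coordinate of $\Psi_0$ is within $1/50$ of $i/18$. The largest coordinate is at least $1/3$, so it excludes no $i$. Each of the at most two other nonzero coordinates excludes at most one $i$.

Along an $\varepsilon$-path in $A_i$, the set of coordinates exceeding $i/18$ is constant and nonempty. The path therefore stays in one set $D_\ell(c)$, whose diameter is at most $8/\alpha$. This is a universal multiple of $w=\varepsilon$. ∎

### 2.4. Structure theory of nearly degenerate states

Commute time estimates up to constant factors say nothing about small values of $d$. There we use a local ordering of the states. Put
$$h(x)=-\tfrac12\log\phi_x,\qquad h_o(x)=d(o,x).$$
For $x\ne y$, we have $d(x,y)=\log R(x,y)-h(x)-h(y)$. Since $R(x,y)\ge1/\phi_x$, the function $h$ is $1$-Lipschitz for $d$. So is $h_o$.

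In this subsection, $W$ is a nonempty set of states on which $h_o\le L$, and on which $h$ and $h_o$ each vary by at most $w\le1$. Constants may depend on $L$, which will be universal in both applications.

Suppose $o\notin W$. Fix $x_0\in W$ and divide all rates by $\phi_{x_0}$. Then, for distinct $x,y\in W$,
$$R(x,y)=e^{d(x,y)+O(w)},\qquad u(x)=u_0e^{O(w)},\qquad 1/Q_{xo}=u_0e^{O(w)},\tag{2.14}$$
where $u_0=1/Q_{x_0o}\in[1,e^{2L}]$.

**Lemma 2.8.** There is $\delta_0>0$ such that the following holds when $o\notin W$ and $w\le\delta_0$. For distinct $x,y\in W$, write $x\prec y$ if $d(x,y)\le\delta_0$ and $a(x,y)\le1/10$.

(a) The relation $\prec$ linearly orders every subset of $W$ of $d$-diameter at most $\delta_0$. If $x\prec y$, then $a(x,y)\le C(d(x,y)+w)$.

(b) If $x\prec z\prec y$ and $x\prec y$, then $d(x,z)\le C(d(x,y)+w)$.

*Proof.* (a) A trajectory that goes from $x$ to $y$ and back while avoiding $o$ returns to $x$ before reaching $o$. So
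$$\Big(1-\frac{a(x,y)}{u(y)}\Big)\Big(1-\frac{a(y,x)}{u(x)}\Big)\le1-Q_{xo}.$$
For $d(x,y)\le1$, multiplying by $u_0^2$ and using (2.14) gives
$$a(x,y)\,a(y,x)\le u_0(R(x,y)-1)+O(w)\le C(d(x,y)+w).$$
For small $\delta_0$, the two factors have sum $R(x,y)\ge9/10$. The smaller is thus at most $C(d(x,y)+w)$. If $d(x,y)\le\delta_0$, the smaller is at most $1/10$ and the larger is at least $4/5$. Transitivity follows from the triangle inequality for $a$.

(b) By (2.1), $\mathbf P_x[T_z<T_y]\ge1/2$. Since $a(\cdot,y)=u(y)\mathbf P_\cdot[T_o<T_y]$, the Markov property gives $a(z,y)\le2a(x,y)$. Apply the same argument to the reversed chain and the triple $y,z,x$. By (2.2), it gives $a(x,z)\le2a(x,y)+O(w)$. Hence
$$R(x,z)\le a(x,z)+a(z,y)+a(y,x)\le R(x,y)+3a(x,y)+O(w).$$
Now use (a) and (2.14). ∎

*Proof of Theorem 1.4.* Watch the chain only when it is in $S$. This preserves $Q$ and $d$, so for now assume that $S$ is the whole state space. Pick $o\in S$, and apply Lemma 2.8 to $W=S\setminus\{o\}$ with $w=\delta$ and $L=1$. Put $o$ last in the order. Then
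$$R(x,y)=1+O(\delta)\quad(x\ne y),\qquad a(x,y)=1[y\prec x]+O(\delta).$$

Close the order into a cycle, and write $x^+$ for the successor of $x$. Each transition $x\to x'$ with $x'\ne x^+$ skips the arc $[x^+,x')$. Give that arc the weight $\phi_xP_{xx'}/(2\phi_{x_0})$, and let $\rho$ be the resulting circular split metric.

Fix $y\ne z$, and let $\chi$ be the indicator of the arc $(z,y]$. We have $\chi(x)\ne\chi(x^+)$ exactly when $x\in\{y,z\}$. Therefore
$$J:=\sum_{x,x'}\phi_xP_{xx'}\,|\chi(x')-\chi(x^+)|=2\phi_{x_0}\rho(y,z).$$
We compare $J$ with
$$e:=\phi_y(1-Q_{yz})+\phi_z(1-Q_{zy})=(1+O(\delta))\,2\phi_{x_0}d(y,z).$$
This is the stationary frequency of excursions from $y$ to $y$ that miss $z$, together with those from $z$ to $z$ that miss $y$. These excursions share no transitions, and each contains a transition counted by $J$. So $e\le J$.

For the other direction, let $\psi(x)=\mathbf P_x[T_y<T_z]$. By (2.1), $\psi=\chi+O(\delta)$. Let $\tilde\psi$ equal $\psi$ except that $\tilde\psi(y)=0$ and $\tilde\psi(z)=1$. Then $\tilde\psi(x)=\chi(x^+)+O(\delta)$.

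Since $\psi$ is harmonic off $\{y,z\}$,
$$\sum_{x,x'}\phi_xP_{xx'}(\psi(x')-\psi(x))^2=2\phi_yQ_{yz}.$$
Replacing $\psi(x)$ by $\tilde\psi(x)$ adds $\phi_y(1-2Q_{yz})+\phi_z(1-2Q_{zy})$. Thus
$$e=\sum_{x,x'}\phi_xP_{xx'}(\psi(x')-\tilde\psi(x))^2\ge(1-O(\delta))J .$$
This proves part 2.

Every transition $x\to x'\ne x^+$ contributes to $\rho(x,x^+)=O(\delta)$. So for small $\delta$, the watched chain moves from $x$ to $x^+$ with probability greater than $1/2$.

Return to the original chain. For $y\in S$, let $O_y$ be the set of states outside $S$ from which $S$ is entered at $y$ with probability greater than $1/2$. These sets are disjoint. Some directed path from $x$ to $x^+$ has all its interior states in $O_{x^+}$. Otherwise, stopping at the first step outside $O_{x^+}$ would bound the probability above by $1/2$. Erasing loops in these paths and concatenating them proves part 1.

For the converse, start from the deterministic cycle $x\to x^+$. For each nonempty proper arc $I=(x,x']$, redirect probability $t\gamma_I$ from $x\to x^+$ to $x\to(x')^+$. Redirect the same amount from $x'\to(x')^+$ to $x'\to x^+$. For small $t$, the chain is irreducible and doubly stochastic, has $d$-diameter $O(t)$, and induces the given cyclic order. The construction above produces the split metric $t\rho$, so $d_t=(1+O(t))\,t\rho$. ∎

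The local order also controls sets whose diameter is not small.

**Proposition 2.9.** There is $w_0>0$ such that, for $0<w\le w_0$, the set $W$ has defect $1$ at scale $w$ for $d$.

*Proof.* We may assume $o\notin W$, since adding one point to every $A_i$ changes the constant from $C$ to at most $2C+2$.

For each pair $x\prec y$ with $d(x,y)\le w$, form the interval $\{x,y\}\cup\{z:x\prec z\prec y\}$. By Lemma 2.8(b), it has diameter at most $Cw$. Let $\Gamma$ be the graph that joins two points when they lie in a common interval.

For small $w_0$, every set of $\Gamma$-diameter at most $30$ is linearly ordered by $\prec$. By transitivity, the following holds in every set of $\Gamma$-diameter at most $20$:
$$\text{the ends of an edge and all points between them form a clique.}\tag{2.15}$$
In particular, induced paths in such a set are monotone.

Choose a base point in each component of $\Gamma$, and let the *layer* of a point be its graph distance from the base point. Let $A_i$ omit the layers congruent to $i$ modulo $5$. A $w$-path in $A_i$ is a walk in $\Gamma$ within four consecutive layers $k,\dots,k+3$. If $k<5$, its $\Gamma$-diameter is at most $14$. For $k\ge5$, it suffices to show that these layers contain no induced path on $21$ vertices.

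Suppose they do. Let $x_0$ be its middle vertex, and let $x_0,x_1,\dots,x_5$ begin a shortest path to the base point. Both paths are monotone. So one half of the long path, with $11$ vertices including $x_0$, runs in the direction of $x_5$.

This half cannot reach or pass $x_5$. Indeed, by (2.15), $x_5$ would then be adjacent to one of its vertices, whereas $x_5$ lies in a layer at most $k-2$. So the half lies in the five cliques determined by the edges $x_ix_{i+1}$. Each clique contains at most two vertices of an induced path, a contradiction. ∎

### 2.5. From bands to the whole state space

**Lemma 2.10.** In both parts, the new constant depends only on $C$.

(a) Let $Y$ and $Z$ be disjoint. Suppose they have defect $q$, with constant $C$, at scales $r$ and $(C+2)r$ respectively. Then the unions of their sets $A_i$ show that $Y\cup Z$ has defect $q$ at scale $r$.

(b) Suppose a real function $f$ changes by at most $r$ between points at distance at most $r$. Suppose also that every set on which $f$ varies by at most $6r$ has defect $q$, with constant $C$, at every scale $w\ge6r$. Then the whole space has defect $q+1$ at scale $r$.

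*Proof.* (a) Consider an $r$-path in one of the unions. Each stretch of it in $Y$ has diameter at most $Cr$. Its visits to $Z$ therefore form a $(C+2)r$-path. So the whole path has diameter at most $(C(C+2)+2C+2)r$.

(b) Cut the space into the sets $W_k=\{6rk\le f<6r(k+1)\}$. Use scale $6r$ for odd $k$ and scale $6(C+2)r$ for even $k$, and let $A_i$ be the union of the $i$th sets. Remove from $A_i$ the points where $f$ modulo $6r$ lies in $[\frac65(i-1)r,\frac65ir)$.

Each point is removed from at most one set. An $r$-path in what remains of $A_i$ cannot cross a removed interval. It therefore lies in two consecutive sets $W_k$, and (a) bounds its diameter. ∎

*Proof of the upper bound in Theorem 1.3.* The function $u=R(o,\cdot)$ is $1$-Lipschitz for $R$. Proposition 2.7 and Lemma 2.10(b) give defect $3$ at every scale. ∎

*Proof of the upper bound in Theorem 1.2.* We first treat $\beta=1/2$.

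**Large scales.** Consider a set on which $b\le h\le b+w$, where $w\ge1$. There, a $w$-path for $d$ is an $e^{2b+3w}$-path for $R$. A subset of $R$-diameter at most $Ce^{2b+3w}$ has $d$-diameter at most $3w+\log C$. So the set has defect $3$ at scale $w$ for $d$. By Lemma 2.10(b), $([n],d)$ has defect $4$ at every scale $r\ge1$.

**Small scales.** Take the resulting five-coloring at scale $1$. Split each color class into its components under $1$-paths. Each component $X$ has $d$-diameter at most a universal $L$. Choose the root $o$ in $X$.

We work with $\bar d=\min\{d,1\}$. For this metric, defect $0$ holds trivially at all scales above any fixed positive constant. By Proposition 2.9, a subset of $X$ on which $h$ and $h_o$ vary by at most $w$ then has defect $1$ at scale $w$, for every $w>0$.

Lemma 2.10(b) with $f=h_o$ shows that a subset of $X$ on which $h$ varies by at most $w$ has defect $2$ at scale $w$. A second application, with $f=h$, shows that $X$ has defect $3$ at all scales.

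Different components of one color class are at $\bar d$-distance $1$, so each color class also has defect $3$ at all scales. By four applications of Lemma 2.10(a), so does $([n],\bar d)$, with a universal constant $C_1\ge1$.

For $r<1/C_1$, the resulting diameters are below $1$, so they are also $d$-diameters. For $1/C_1\le r\le1$, use the coloring at scale $1$.

**Other values of $\beta$.** By (1.1), for $x\ne y$,
$$d^\beta(x,y)=d(x,y)+(2\beta-1)(h(x)+h(y)),\qquad h\ge0.$$
A nonconstant $r$-path for $d^\beta$ is thus an $r$-path for $d$ on which $(2\beta-1)h\le r$. Its $d^\beta$-diameter exceeds its $d$-diameter by at most $2r$. ∎

## 3. Storing the metric

*Proof of Corollary 1.5.* Let $C$ be the constant of Theorem 1.3. Put $M=3C+4$ and $r_k=M^k$ for $k\in\mathbb Z$, and fix a four-coloring at each scale $3r_k$.

For a color $i$, let $\mathcal P^i_k$ be the finest partition of $[n]$ with the following property. For every $j\le k$ and every $x$ of color $i$ at scale $3r_j$, the closed $R$-ball of radius $r_j$ about $x$ lies in one part. These partitions are nested. After adding $[n]$ as a top cluster, they form a dendrogram.

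We show by induction that the parts of $\mathcal P_k^i$ have diameter at most $r_{k+1}$. For very negative $k$ they are singletons. At step $k$, two new balls that meet the same old part have centers within distance $3r_k$. The centers in one new part are thus joined by monochromatic $3r_k$-paths, so their diameter is at most $3Cr_k$. Every point of that part is within $2r_k$ of a center. This gives the bound $Mr_k$.

Given $x\ne y$, choose $k$ with $R(x,y)\le r_k<MR(x,y)$, and let $i$ be the color of $x$ at scale $3r_k$. Then $U_i(x,y)\le M^2R(x,y)$. The inequality $R\le U_i$ holds by definition.

Each dendrogram has fewer than $2n$ distinct clusters. Storing their tree structure, their diameters and $\phi$ gives the stated estimates, by $Q_{xy}=1/(\phi_xR(x,y))$ and (1.1). ∎

The same proof, applied to Theorem 1.2, gives five dendrograms that approximate $d^\beta$ within a universal multiplicative factor.

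## 4. Examples

We use Gale's Hex theorem [17]: if a box in $\mathbb Z^k$ is colored with $k$ colors, then some monochromatic sequence of neighbors joins two opposite faces.

### 4.1. Geometric graphs

*Proof of Corollary 1.6.* Pull back to the box the coloring at scale $r$ from Theorem 1.2 or Theorem 1.3, and apply the Hex theorem. ∎

Thus no choice of directed weights on finer and finer grids in $[0,1]^5$ makes multiples of $d^\beta$ converge uniformly to Euclidean distance. This statement concerns rescaling by a factor. The plots in [1] also subtract the smallest distance, and we make no claim about that normalization.

### 4.2. A three-dimensional commute time metric

Let $J$ be large and $N=2^{J^2}$. Take the vertices $(z,j)$ with $0\le j\le J$ and $z\in2^j\mathbb Z^2\cap[0,N]^2$. Join nearest neighbors within each level, and join $(z,j)$ to $(z,j+1)$ whenever both exist. All edges are undirected with conductance $1$. Commute time is then a multiple of the effective resistance $\mathcal R$.

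Map the box $\{0,\dots,N\}^2\times\{0,\dots,J\}$ into this graph by
$$(z,j)\mapsto(2^j\lfloor2^{-j}z\rfloor,j).$$
Neighbors are sent to graph distance at most $5$, and hence to resistance at most $5$.

To separate opposite faces, use the test functions
$$f_y(z,j)=\log\big(1+\max\{j,\log_2|z-y|_\infty\}\big),\qquad y\in[0,N]^2.$$
At level $j$, there are $O(4^{k-j})$ horizontal edges on which $\max\{2^j,|z-y|_\infty\}$ is of order $2^k$. Across each of them, $f_y$ changes by $O(2^{j-k}/(k+1))$. It changes across only $O(1)$ vertical edges at level $j$, each time by $O(1/(j+1))$. Summing squares over $j\le k\le J^2$ shows that $f_y$ has Dirichlet energy $O(\log J)$.

Between $(y,0)$ and any vertex of the top level, $f_y$ changes by at least $\log(1+J)$. Between $(y,j)$ on a side face and any vertex on the opposite side, it changes by at least $\log(1+J^2)-\log(1+J)$. By Dirichlet's principle, any two points on opposite faces are sent to resistance at least $(\log J)/C$.

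By the Hex theorem, every three-coloring has a monochromatic $5$-path for $\mathcal R$ of diameter at least $(\log J)/C$. This completes the proof of Theorem 1.3.

### 4.3. A four-dimensional hitting probability metric

To each vertex $v$ of the preceding graph, attach leaves $(v,i)$ for $0\le i\le T$, with conductances $e^{-i}$. On an undirected weighted graph,
$$d(x,y)=\log\big(\mathcal R(x,y)\sqrt{\deg x\,\deg y}\big).$$
So distinct leaves satisfy
$$d\big((v,i),(v',i')\big)=\log\big(e^i+e^{i'}+\mathcal R(v,v')\big)-\frac{i+i'}2 .$$

Use $i$ as a fourth coordinate of the box. Neighbors are sent to distance at most $3$. The faces $i=0$ and $i=T$ are at distance at least $T/2$. The other pairs of opposite faces are at distance at least $\log\log J-T-C$, which exceeds $T/2$ for large $J$.

Every four-coloring therefore has a monochromatic $3$-path of diameter at least $T/2$. Since $T$ is arbitrary, this completes the proof of Theorem 1.2.

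### 4.4. Glued cycles

In the glued cycles of [1], states on different branches are at distance $\log2$ and lie on no common simple cycle. Theorem 1.4 therefore requires $\delta_*<\log2$.

## 5. Conclusion

Uniformly over finite irreducible chains, the hitting probability metric $d^{1/2}$ has dimension exactly four, and commute time has dimension exactly three. Sets of very small $d^{1/2}$-diameter are described by circular split metrics.

Three questions remain. Our constants are very large, and we have not given an efficient algorithm for finding the dendrograms. We do not know the best threshold in Theorem 1.4. Finally, both extremal examples are undirected, which suggests asking whether every directed commute time metric is within a universal factor of an undirected effective resistance metric.
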